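# Dynamic Complexity of Consistent Query Answering for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent answer to a query is one that holds in every repair of an inconsistent database. Consistent answers often have no first-order definition, even when they are computable in polynomial time. Lopatenko and Bertossi suggested that first-order formulas might still be able to *maintain* them under updates. We prove this for self-join-free conjunctive queries under primary keys, provided no variable of a composite key is determined redundantly. The proviso always holds when keys have one attribute. For every such query, consistent query answering is in DynFO or is coNP-complete. With built-in arithmetic, polylogarithmically many updates can be processed in one step. Under the corresponding proviso, the dichotomy extends to cardinality-based repairs with one functional dependency per relation. Under primary keys, the proviso is unnecessary if the database is initially consistent and its initial state remains a repair. For arbitrary updates, removing it is equivalent to first-order maintenance of every logspace language, when polynomial-time precomputation is allowed on both sides.

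## 1 Introduction

A database that receives data from several sources will sooner or later violate its integrity constraints. Consistent query answering (CQA) accepts the violations and returns the answers that are true in all *repairs*, the consistent instances closest to the given one [1]. Closeness is usually measured by set inclusion (S-repairs) or by cardinality (C-repairs). Under primary keys the two notions coincide.

**Example 1.** Consider the query $q_0:\exists x\exists y\,(R(\underline x,y)\wedge S(\underline y,x))$, where keys are underlined. The instance $D=\{R(a,1),R(b,1),S(1,a),S(1,b)\}$ has two repairs, one for each $S$-fact. Both satisfy $q_0$, so $q_0$ is consistently true. □

For self-join-free conjunctive queries under primary keys, the static problem is well understood. Koutris and Suciu proved a PTIME/coNP-complete dichotomy for one-attribute keys [14]. Koutris and Wijsen extended it to all keys [15] and placed the tractable cases in logarithmic space, L [16]. They also identified the queries whose consistent answers are first-order definable, and hence computable in SQL without recursion. Many tractable queries, including $q_0$, are not of this kind. Recent work considers parameterized and combined complexity [10, 11], again for a fixed snapshot of the data.

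**Example 2.** (example 1 continued) After the insertion of $R(b,2)$, the repair $\{R(a,1),R(b,2),S(1,b)\}$ falsifies $q_0$. Inserting $S(2,b)$ makes $q_0$ consistently true again. In general, form the bipartite graph with an edge $uv$ whenever both $R(u,v)$ and $S(v,u)$ are present. Then $q_0$ is consistently true iff some component is a tree and all facts keyed by its nodes come from its edges. The effect of one update thus depends on arbitrarily distant facts. □

Lopatenko and Bertossi [17] began the study of CQA under updates, with bounds for short update sequences applied to a consistent database. They suggested that, in a dynamic setting, first-order queries might produce consistent answers that are not first-order statically. They closed by proposing to study CQA in the framework of *dynamic complexity* [7, 19]. There the database may stay inconsistent indefinitely, and auxiliary relations are revised after each update. A query is in DynFO if first-order formulas suffice for the revision. We are not aware of an earlier classification of CQA with respect to DynFO. Dynamic query evaluation under constraints [2] concerns databases that satisfy them.

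Reachability is in DynFO [4], and the algorithm of [16] is built from connectivity tests. This does not settle the question. Each test is run on a graph defined from the results of earlier ones, and one update can alter a large part of that graph. Already for $R_1(\underline{x_1},x_2)\wedge R_2(\underline{x_2},x_3)\wedge R_3(\underline{x_3},x_4)\wedge R_4(\underline{x_4},x_1)$, a single fact can take part in quadratically many matches.

Our main result (Theorem 2) is a dichotomy between DynFO and coNP-completeness for *plain* self-join-free conjunctive queries under primary keys. These are the queries in which no variable of a composite key is determined redundantly (Definition 3). They include the whole class studied in [14]. So, unless P = NP, the consistent answers to a plain query can be maintained without recursion exactly when they can be computed in polynomial time. Neither the number of updates nor the amount of inconsistency is bounded.

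Two further results concern all self-join-free conjunctive queries under primary keys. The dichotomy holds for all of them when conflicting facts are added to, and later withdrawn from, a consistent database (Theorem 3). Under arbitrary updates, one tractable non-plain query with four atoms is as hard to maintain as all of L, when polynomial-time precomputation is allowed (Theorem 4). We do not classify the individual non-plain queries under arbitrary updates.

Section 3 contains the main tool, a structure theorem for families of matches in which any two overlapping members conflict. Such families are known as *extremal* in work on the Lovász Local Lemma [9, 13]. Section 4 combines the theorem with the "muddling" technique of Datta et al. [5, 6]. Section 5 treats one functional dependency per relation, where C-repairs and S-repairs differ. All bounds are in data complexity, and proofs are in the Appendix.

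## 2 Preliminaries

An instance $D$ is a finite set of facts. An *S-repair* is a consistent subset of $D$ that is maximal under inclusion, and a *C-repair* is one of maximum cardinality. $\mathit{CQA}(q)$ is the query that returns the tuples that answer $q$ in every repair. Static complexity refers to deciding whether a given tuple is returned.

Until Section 5, every relation has one primary key, which may consist of all its attributes. A *block* is a relation name together with a key value, so each fact lies in one block. A *selection* $\alpha$ is a set of facts with at most one fact per block. We write $\mathrm{dom}\,\alpha$ for its set of blocks and $\alpha|U$ for its restriction to a set $U$ of blocks. The repairs of $D$ are the selections $\alpha\subseteq D$ that cover all blocks occurring in $D$.

From now on, a *query* is a conjunctive query in which no relation name occurs twice. We identify it with its set of atoms. Free variables count as constants in all syntactic definitions, so "variable" means quantified variable. For an atom $F$, $\mathit{vars}(F)$ is its set of variables and $\mathit{key}(F)$ is the set of those in key positions. For a set $p$ of atoms, $\mathit{cl}_p(V)$ is the closure of $V$ under the dependencies $\mathit{key}(H)\to\mathit{vars}(H)$, $H\in p$. For $F\in q$, let $F^+=\mathit{cl}_{q\setminus\{F\}}(\mathit{key}(F))$.

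**Definition 1.** (attack graph [15]) An atom $F$ *attacks* a variable $y$ if there are variables $y_0,\dots,y_k=y$ outside $F^+$ such that $y_0\in\mathit{vars}(F)$ and any two consecutive ones occur together in an atom. It attacks an atom $G\neq F$ if it attacks a variable of $G$. This attack is *strong* if $\mathit{key}(G)\not\subseteq\mathit{cl}_q(\mathit{key}(F))$. A *strong cycle* of $q$ is a cycle of attacks that contains a strong one. □

We use the following results of Koutris and Wijsen. They are Theorem 2 and Lemmas 5, 8 and 1 in the arXiv version of [15], with the logspace bound from [16].

- **(K1)** If $q$ has a strong cycle, $\mathit{CQA}(q)$ is coNP-complete. Otherwise it is in L.
- **(K2)** If $q$ has no strong cycle, replacing a variable by a constant creates none.
- **(K3)** Let $F$ be an unattacked atom of a Boolean query $q$. Then $q$ is consistently true iff it is so after some substitution of constants for $\mathit{key}(F)$.
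- **(K4)** For Boolean $q$, an instance can be replaced in polynomial time by one that has the same consistent answer and in which every fact belongs to a match of $q$.

**Definition 2.** (dynamic programs [19, 4]) A *dynamic program* works over a fixed domain of arbitrary size $n$. The instance and the auxiliary relations are initially empty. In each step one fact is inserted or deleted, and every auxiliary relation is redefined by a first-order formula over the new instance, the update and the old auxiliary relations. A query is in DynFO if some program keeps its result in an auxiliary relation after every step.

In DynFO$(+,\times)$ the domain also carries a linear order with its addition and multiplication. For this class we also consider steps that apply a *batch* of updates. In DynFO$^+$ the auxiliary relations are initialized by a computation that takes time polynomial in $n$. □

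Inserting the facts one at a time shows that all these classes contain only polynomial-time queries. We use two more known results.

- **(D1)** Under single updates, a domain independent query in DynFO$(+,\times)$ is in DynFO [4].
- **(D2)** For fixed $c$, first-order logic with arithmetic can define reachability within a set of at most $\log^c n$ vertices [5, Theorem 3], and can count the elements of such a set (see [20]).

**Definition 3.** (plain queries) A variable $y$ is *overdetermined* if $y\in(\mathit{vars}(F)\setminus\mathit{key}(F))\cap F^+$ for some atom $F$. An atom $G$ has a *composite key* if $|\mathit{key}(G)|\ge2$ and $\mathit{key}(G)\ne\mathit{vars}(G)$. A query is *plain* if no overdetermined variable belongs to a composite key. □

Thus $y$ is overdetermined when the key of an atom determines it both directly and through other atoms. A query is plain whenever each key consists of one attribute or of all attributes. Many queries with composite keys are plain too, such as $R(\underline{x,y},z)\wedge S(\underline{y,z},x)\wedge T(\underline{x,z},y)$.

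## 3 Structure of CQA under Primary Keys

Two selections *meet* if they have a block in common. They *clash* if they contain different facts of a common block.

**Definition 4.** A family of nonempty selections is *extremal* if any two distinct members that meet also clash. □

The matches of $q_0$ form an extremal family, and Section 4 extracts such families from larger queries. In this section we fix an instance $D$ and an extremal family of selections contained in $D$. We call its members *witnesses*, and assume that each has at most $s$ facts, with $s\ge2$.

The graph $\Gamma$ has the witnesses as vertices, and two distinct witnesses are adjacent if they meet. Components and distances refer to $\Gamma$. A set of witnesses is *unavoidable* if every repair contains one of them.

For a selection $\alpha\subseteq D$, let $\mathit{Live}(\alpha)$ be the set of witnesses that meet $\alpha$ without clashing with it. An *escape* of a component $Q$ is a nonempty selection $\alpha\subseteq D$, on blocks of $Q$, with $\mathit{Live}(\alpha)=\emptyset$. Escapes correspond to the autarkies of propositional logic [18] and are close to the garbage sets of [16]. We write $\alpha+\theta$ for $\alpha$ together with the facts of $\theta$ whose blocks are not in $\mathrm{dom}\,\alpha$.

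**Lemma 1.** (a) If a witness $\theta$ meets $\alpha$, then $\mathit{Live}(\alpha+\theta)\subseteq\mathit{Live}(\alpha)$. (b) A component is avoidable iff it has an escape. (c) A set of witnesses is unavoidable iff it includes an entire unavoidable component. □

By (c), an additional condition on witnesses never forces us to recompute components. It is enough to check that all members of some unavoidable component satisfy it.

Call a component *thin* if it has no induced cycle with more than $2s$ vertices.

**Lemma 2.** A component that is not thin has an escape. □

Thin components may have unbounded degree and diameter. Nevertheless, their escapes can be made small. We first bound the radius of an escape and then its size.

**Lemma 3.** In a thin component, an induced path whose ends are at distance at most $d$ has at most $g(d)=4s^2(d+1)$ vertices. □

**Lemma 4.** An avoidable thin component has an escape whose blocks all belong to witnesses within distance $2s+6$ of a single witness. □

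**Lemma 5.** An avoidable thin component has an escape with at most $f(s)=s^{2g(4s+14)+1}$ facts. □

From Lemmas 1(b), 2 and 5 we obtain

**Theorem 1.** In an extremal family whose members have at most $s$ facts, a component is unavoidable iff it is thin and has no escape with at most $f(s)$ facts. □

Long chordless cycles also play a role in the algorithm of [16], which eliminates one cycle of atoms at a time. Theorem 1 makes no assumption about the origin of the witnesses. It lets us treat a whole strongly connected component of the attack graph at once.

## 4 Dynamic Complexity of CQA

### 4.1 Maintaining unavoidable components

Consider an old instance $D^\circ$ and the current instance $D$. A block is *changed* if they contain different sets of facts in it. Fix one extremal family whose members have at most $s$ facts. Its members contained in $D^\circ$ are the *old* witnesses, with graph $\Gamma^\circ$. Those contained in $D$ are the *current* witnesses, with graph $\Gamma$.

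A few changed blocks can destroy many witnesses and split a component into many pieces. Unavoidable components are protected from this: wherever they have lost a neighbor, they contain a short path to a changed block.

**Lemma 6.** Let $Q$ be an unavoidable component of $\Gamma$. If $\psi\in Q$ meets an old witness that is not current, then some witness within distance $s-1$ of $\psi$ in $\Gamma$ has a changed block. □

This gives a first-order approximation of connectivity that is always sound and is exact on unavoidable components. Theorem 1 then lets us recognize those components.

**Proposition 1.** Fix $s$ and $c$. Suppose that at most $\log^c n$ blocks are changed. Then the relation "$u$ and $v$ lie in the same unavoidable component of $\Gamma$" is defined by a fixed first-order formula with arithmetic. The formula uses the two instances, their witnesses and the distances in $\Gamma^\circ$. □

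Distances can be computed in logarithmically many first-order rounds. Following [5, 6], we perform one round per step. The result is slightly out of date, and Proposition 1 makes up the difference.

**Proposition 2.** Let $\mathcal T$ be a nonempty query. For each value of its free variables, fix an extremal family of selections $\theta(\mathcal T)$, where $\theta$ ranges over a first-order definable set of valuations that does not change with time. Let $E$ be an initially consistent instance in which each step changes polylogarithmically many blocks. Then the unavoidable components of the witnesses contained in $E$ can be maintained by first-order formulas with arithmetic. The initialization is first-order, and is empty if $E$ is initially empty. □

### 4.2 Dynamic complexity: plain queries

Let $q$ have no strong cycle. Choose a strongly connected component $\mathcal S$ of its attack graph that receives no attack from outside, and let $X=\mathit{vars}(\mathcal S)$. No atom outside $\mathcal S$ attacks a variable of $X$, and all keys in $\mathcal S$ have the same closure under $\mathit{cl}_q$. Let $q'$ be $q\setminus\mathcal S$ with the variables of $X$ made free. By (K2), $q'$ has no strong cycle.

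**Lemma 7.** Fix values for the free variables of $q$. Then $q$ is consistently true iff every repair of the relations of $\mathcal S$ contains $\theta(\mathcal S)$ for some valuation $\theta$ of $X$ that is a consistent answer to $q'$. □

Call a set $\mathcal T$ of atoms *cohesive* if $\mathit{cl}_{\mathcal T}(\mathit{key}(H))=\mathit{vars}(\mathcal T)$ for all $H\in\mathcal T$. This strengthens the stable sets of Figueira et al. [8], whose atoms may determine each other through atoms outside the set.

The selections $\theta(\mathcal T)$ of a cohesive set form an extremal family. Indeed, if two of them meet, the valuations agree on the key of some atom. If they do not clash, the agreement spreads along the dependencies to all variables.

**Lemma 8.** If $q$ is plain and has no strong cycle, then $q'$ is plain and there is a cohesive set $\mathcal T$ with $\mathcal S\subseteq\mathcal T\subseteq q$. □

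One update may change many consistent answers to $q'$. By Lemma 1(c) this does no harm, since these answers are not used to define the graph. Induction on the number of atoms gives our main result.

**Theorem 2.** Let $q$ be a plain self-join-free conjunctive query, under primary keys.

(a) If $q$ has no strong cycle, $\mathit{CQA}(q)$ is in DynFO. For every $c$, it is also in DynFO$(+,\times)$ under batches of at most $\log^c n$ insertions and deletions.

(b) Otherwise $\mathit{CQA}(q)$ is coNP-complete, and hence not in DynFO unless P = NP. □

Part (b) is (K1). An argument of [5] shows that the batch size in (a) cannot be raised in general.

**Proposition 3.** $\mathit{CQA}(q_0)$ is not in DynFO$(+,\times)$ under batches of size $\log^{\omega(1)}n$. □

### 4.3 Dynamic complexity: arbitrary queries

As in [17], suppose that we start from a consistent instance $D_0$. Suppose also that updates insert facts that conflict with facts of $D_0$, or delete facts inserted earlier. Equivalently, $D_0$ remains a repair. Every instance arises in this way from one of its repairs, so the hard queries stay hard.

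**Theorem 3.** Let $q$ be any self-join-free conjunctive query without strong cycles, under primary keys, and fix $c$. Starting from an arbitrary consistent instance $D_0$, $\mathit{CQA}(q)$ can be maintained under batches of size $\log^c n$ for as long as $D_0$ remains a repair. Both the initialization and the update formulas are first-order with arithmetic. □

For arbitrary updates there is an obstacle.

**Example 3.** Consider the Boolean query
$$q_L:\quad R(\underline x,y,z)\wedge A(\underline y,w)\wedge B(\underline y,w)\wedge T(\underline{w,z},x).$$
The atoms $A$ and $B$ attack nothing, and the keys of $R$ and $T$ each determine all variables. So $q_L$ has no strong cycle. It is not plain, because $w$ is overdetermined and belongs to the key of $T$. A few updates to $A$ and $B$ can redirect many $R$-facts to other blocks of $T$. □

**Theorem 4.** Under primary keys and single updates, the following are equivalent.

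(a) $\mathit{CQA}(q_L)$ is in DynFO$^+$.

(b) $\mathit{CQA}(q)$ is in DynFO$^+$ for every self-join-free conjunctive query $q$ without strong cycles.

(c) Every language in L is in DynFO$^+$ under changes of single bits. □

As far as we know, (c) is open. A proof of Theorem 2 without the word "plain" would establish it.

## 5 Dynamic Complexity of CQA: C-Repair Semantics

We now allow each relation at most one functional dependency, with a nonempty left-hand side. It need not be a key.

**Example 4.** Let the first attribute of $R$ determine the second. The instance $\{R(1,2,3),R(1,2,4),R(1,5,6)\}$ has two S-repairs. Only the one with the first two facts is a C-repair. □

Write an atom as $R(\bar x,\bar y,\bar w)$, where the positions of $\bar x$ determine those of $\bar y$. If $\bar w$ is empty, the dependency is a primary key. Otherwise replace the atom by $R^\downarrow(\underline{\bar x},\bar y)\wedge R(\underline{\bar x,\bar y,\bar w})$. A relation without a dependency has all its attributes as key. Call the resulting query $q^*$. It is plain whenever all left-hand sides have one attribute.

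**Theorem 5.** Let $q$ be a self-join-free conjunctive query, with at most one functional dependency per relation, such that $q^*$ is plain. Under both the C-repair and the S-repair semantics, $\mathit{CQA}(q)$ has the upper bounds of Theorem 2(a) if $q^*$ has no strong cycle, and is coNP-complete otherwise. □

## 6 Conclusions

For plain queries under primary keys, the suggestion of [17] holds as far as static complexity permits: in every tractable case of (K1), consistent answers can be maintained by first-order formulas. The programs need not know all components of the witness graph. They only need the unavoidable ones, whose connectivity can be recovered after an update.

Plainness is a sufficient condition, and the proof works whenever cohesive sets exist throughout the induction. It remains open whether every tractable non-plain query is either in DynFO or as hard as $q_L$. We have also made no attempt to reduce the size of the formulas or the total work per update. In particular, a much smaller bound $f(s)$ would be needed for an implementation.

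## Appendix: Proofs

**Proof of Lemma 1:** (a) Let $\psi\in\mathit{Live}(\alpha+\theta)$. It does not clash with $\alpha$. Suppose that it does not meet $\alpha$. Then it meets $\theta$ and differs from $\theta$, so it clashes with $\theta$ in a block outside $\mathrm{dom}\,\alpha$. There $\alpha+\theta$ agrees with $\theta$, a contradiction.

(b) If a repair contains no witness of $Q$, its restriction to the blocks of $Q$ is an escape. Conversely, start from an escape. Since $Q$ is connected, we can add its witnesses one at a time so that each meets the selection built so far. By (a), the result covers the blocks of $Q$ and contains no witness. Extend it to a repair.

(c) One direction is trivial. Suppose that $\mathcal P$ includes no unavoidable component. Then each component $Q$ is avoidable or has a member $\theta\notin\mathcal P$. In the second case $\mathit{Live}(\theta)=\{\theta\}$ by extremality. Extending $\theta$ as in (b) gives a selection on the blocks of $Q$ that contains no other witness. So each component has a selection on its blocks that contains no member of $\mathcal P$. Distinct components share no blocks, so these selections extend to a common repair. □

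**Proof of Lemma 2:** Let $\theta_1,\dots,\theta_m$ be an induced cycle with $m>2s$, indices taken modulo $m$. A block belongs to at most two of these witnesses, and if to two, they are consecutive. Define $\alpha$ on their blocks as follows. In a block shared by $\theta_i$ and $\theta_{i+1}$, take the fact of $\theta_{i+1}$. In any other block, take the fact of the only witness that has it. Each $\theta_i$ clashes with $\theta_{i+1}$, and hence with $\alpha$.

Suppose that $\psi\in\mathit{Live}(\alpha)$ meets $\theta_i$. Then $\psi\ne\theta_i$, so they clash in some block. There $\alpha$ agrees with $\psi$ and not with $\theta_i$, so the block belongs to $\theta_{i+1}$. Thus $\psi$ also meets $\theta_{i+1}$, and by induction all $m$ witnesses. But its blocks belong to at most $2s$ of them. Hence $\mathit{Live}(\alpha)=\emptyset$. □

**Proof of Lemma 3:** Let $\pi$ be the induced path, and let $\sigma$ be a path with at most $d+1$ vertices between its ends. Mark the vertices of $\pi$ that meet a vertex of $\sigma$. A block belongs to at most two vertices of $\pi$. So at most $2s(d+1)$ vertices are marked, and they include both ends.

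If $\pi$ has more than $g(d)$ vertices, it has a run of at least $2s$ unmarked vertices between two marked vertices $u,v$. Take a shortest path from $u$ to $v$ with inner vertices on $\sigma$. These inner vertices do not meet the run. The two paths therefore form an induced cycle with more than $2s$ vertices, a contradiction. □

**Proof of Lemma 4:** Fix a root witness in the component. The *depth* of a witness is its distance from the root. The depth of a block is the least depth of a witness that has it. A witness of depth $i$ has only blocks of depth $i-1$ or $i$.

Choose an escape $\alpha$ that minimizes the largest depth $h$ of a block in $M=\mathrm{dom}\,\alpha$. Put $t=h-s-5$. If $t\le0$, then $\alpha$ is as required. Assume $t\ge1$.

A *branch* is a component of the subgraph induced by the witnesses of depth greater than $t$. Its *top* witnesses are those of depth $t+1$. All witnesses that have a given block of depth greater than $t$ lie in one branch. For a branch $\Lambda$, let $M_\Lambda$ be the set of blocks in $M$ of depth greater than $t$ whose witnesses lie in $\Lambda$.

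Any two top witnesses of $\Lambda$ are at distance at most $s+2$, by the usual layering argument (cf. [3]). Take a neighbor of depth $t$ of each. If these neighbors are distinct and nonadjacent, they are joined by an induced path with inner vertices in $\Lambda$, and by one with inner vertices of depth less than $t$. The two paths form an induced cycle, so the neighbors are at distance at most $s$.

Each block in $M_\Lambda$ belongs to a witness within distance $s+4$ of some top witness of $\Lambda$. That witness is therefore within distance $2s+6$ of every top witness of $\Lambda$.

Suppose first that $M$ has no block of depth at most $t$. Take a branch with $M_\Lambda\ne\emptyset$. A witness that meets $\alpha|M_\Lambda$ lies in $\Lambda$, and all its blocks in $M$ are in $M_\Lambda$. So $\alpha|M_\Lambda$ is an escape as required.

Otherwise, let $U$ be the set of blocks in $M$ of depth greater than $t$, and let $\gamma=\gamma_0=\alpha|(M\setminus U)$. Repeat the following step for as long as possible:

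> Choose $\varphi\in\mathit{Live}(\alpha|U)$ whose blocks all have depth less than $h$. Replace $\gamma$ by $\gamma+\varphi$, and remove the blocks of $\varphi$ from $U$.

Throughout, $M\cap\mathrm{dom}\,\gamma=M\setminus U$, and $\gamma$ agrees with $\alpha$ on this set. Each chosen $\varphi$ clashes with $\alpha$, necessarily in $M\setminus U$, so it meets $\gamma$. By Lemma 1(a), $\mathit{Live}(\gamma)\subseteq\mathit{Live}(\gamma_0)$. The process stops because $U$ shrinks.

We claim that the final $U$ has a block of depth $t+1$. Suppose not. A witness that meets $\gamma_0$ has only blocks of depth at most $t+1$. It clashes with $\alpha$ in one of them, which lies in $M\setminus U$, so it clashes with $\gamma$. Then $\gamma$ is an escape whose blocks all have depth less than $h$, contrary to the choice of $\alpha$.

So some block of $U$ belongs to a top witness $u$ of a branch $\Lambda$. Let $\mathcal N$ be the ball of radius $s+2$ around $u$. It contains all top witnesses of $\Lambda$, and its blocks have depth at most $t+s+3=h-2$. Obtain $\beta$ from $\alpha|(U\cap M_\Lambda)$ by adding the witnesses of $\mathcal N$ in order of distance from $u$. Put
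$$\delta=\beta\ \cup\ \alpha|(M_\Lambda\setminus\mathrm{dom}\,\beta).$$
The blocks of $\delta$ belong to witnesses within distance $2s+6$ of $u$. Suppose that $\psi\in\mathit{Live}(\delta)$.

*Case 1: $\psi$ meets $\beta$.* By Lemma 1(a), $\psi\in\mathit{Live}(\alpha|(U\cap M_\Lambda))$. So $\psi\in\Lambda$, and hence $\psi\in\mathit{Live}(\alpha|U)$. Since the process has stopped, $\psi$ has a block of depth at least $h$. All its blocks then have depth at least $h-1$, and none is a block of $\mathcal N$.

*Case 2: $\psi$ does not meet $\beta$.* Then $\psi$ has a block in $M_\Lambda$ and lies in $\Lambda$. It has no block of depth at most $t+1$, because such a block belongs to a top witness of $\Lambda$ and so to $\mathrm{dom}\,\beta$.

In both cases $\psi$ meets $\alpha$, its blocks in $M$ lie in $M_\Lambda$, and $\delta$ agrees with $\alpha$ on them. So $\psi\in\mathit{Live}(\alpha)$, a contradiction. Hence $\delta$ is an escape. □

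**Proof of Lemma 5:** Take $\alpha$ as in Lemma 4, and let $\gamma_0$ consist of one of its facts. While $\mathit{Live}(\gamma_{j-1})\neq\emptyset$, choose a member $\theta_j$. Extend $\gamma_{j-1}$ to a selection $\gamma_j$ that also covers the blocks of $\theta_j$. In each new block, use the fact of $\alpha$ if there is one, and that of $\theta_j$ otherwise. No $\gamma_j$ clashes with $\alpha$.

Every $\psi\in\mathit{Live}(\gamma_j)$ meets $\alpha$. This is clear for $j=0$, and follows by induction if $\psi$ meets $\gamma_{j-1}$. Otherwise $\psi$ meets $\theta_j$ and differs from it, so they clash in a new block. There $\gamma_j$ differs from $\theta_j$, so the block is in $\mathrm{dom}\,\alpha$.

Hence each $\theta_j$ clashes with $\alpha$, necessarily in a block that is new at step $j$. The $\theta_j$ are therefore distinct, and the process ends with an escape $\gamma_m$. It remains to bound $m$.

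Suppose that $i<j$ and that $\theta_i$ meets $\theta_j$. They clash in a block where $\theta_j$ agrees with $\gamma_i$. Since $\theta_i$ does not clash with $\gamma_{i-1}$, this block was new at step $i$. Different indices $i$ give different blocks of $\theta_j$, so $\theta_j$ has at most $s$ earlier neighbors. It follows that each block belongs to at most $s+1$ of the chosen witnesses. The subgraph that they induce thus has degree at most $s^2$.

This subgraph is connected by construction. Its vertices meet $\alpha$, so they are pairwise at distance at most $4s+14$ in $\Gamma$. Its shortest paths are induced in $\Gamma$, and by Lemma 3 they have at most $g(4s+14)$ vertices. Hence $m\le s^{2g(4s+14)}$, and $\gamma_m$ has at most $f(s)$ facts. □

**Proof of Lemma 6:** Let $\varphi$ be the old witness. Let $M_i$ be the set of blocks of $\varphi$ that belong to current witnesses within distance $i$ of $\psi$. These sets are nonempty and increasing, and have at most $s$ elements. So $M_i=M_{i+1}$ for some $i\le s-1$.

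Suppose that $M_i$ contains no changed block. Then $\varphi|M_i\subseteq D$. Since $Q$ has no escape, there is a current witness $\chi\in\mathit{Live}(\varphi|M_i)$. It is within distance $i+1$ of $\psi$. It meets $\varphi$ and differs from it, so they clash in some block. That block is in $M_{i+1}=M_i$, contrary to the choice of $\chi$. □

**Proof of Proposition 1:** Let $Y$ be a set of at most $2s^2$ blocks, given by parameters. Let $\Gamma_Y$ be the subgraph of $\Gamma$ induced by the witnesses with no block in $Y$. We define the following.

- Two vertices of $\Gamma_Y$ are joined by a *link* if they meet, or if one is the center of a ball of $\Gamma^\circ$ that contains the other and consists of vertices of $\Gamma_Y$.
- The *hub graph* has the changed blocks as vertices. Two are adjacent if they belong to vertices of $\Gamma_Y$ that are joined by at most $2s+1$ links.
- Two vertices of $\Gamma_Y$ are joined by a *move* if they are linked, or have changed blocks in the same component of the hub graph.
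- $\mathit{conn}_Y(u,v)$ holds if $u$ and $v$ are joined by at most $2(2s+3)+g(4s+1)$ moves.

By (D2), $\mathit{conn}_Y$ is first-order definable. Balls are connected, and witnesses with a common block are adjacent. So $\mathit{conn}_Y(u,v)$ implies that $u$ and $v$ are connected in $\Gamma_Y$.

*Claim.* Let $Q$ be an unavoidable component. Let $Y$ be empty, or the set of blocks of a path in $Q$ with at most $2s$ vertices. Then $\mathit{conn}_Y$ holds between any two vertices of a component $C\subseteq Q$ of $\Gamma_Y$.

Call a vertex of $C$ *close* if it is within distance $s$, in $\Gamma$, of a current witness outside $\Gamma_Y$. Two close vertices are at distance at most $4s+1$ in $\Gamma$. A shortest path between them in $C$ is induced in $\Gamma$, so by Lemmas 2 and 3 it has at most $g(4s+1)$ vertices.

We show that each $u\in C$ has one of the following properties:

1. $u$ is linked to every vertex of $C$;
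2. $u$ is within $s$ links of a vertex that has a changed block;
3. $u$ is linked to a close vertex.

If $u$ is not old, it has a changed block itself. Otherwise let $\mathcal N$ be the largest ball of $\Gamma^\circ$ around $u$ that consists of vertices of $\Gamma_Y$. Then $\mathcal N\subseteq C$.

Suppose that $\mathcal N$ is a whole component of $\Gamma^\circ$. If $\mathcal N=C$, we have (1). If not, some vertex of $C\setminus\mathcal N$ is adjacent to $\mathcal N$. That vertex cannot be old, which gives (2).

Otherwise some $\psi\in\mathcal N$ has an old neighbor outside $\Gamma_Y$. If that neighbor is current, $\psi$ is close and we have (3). If it is not current, Lemma 6 gives a path in $\Gamma$ with at most $s-1$ edges from $\psi$ to a witness with a changed block. Either this path stays in $\Gamma_Y$, which gives (2), or $\psi$ is close, which gives (3).

Now take a path in $C$ between two given vertices. If any vertex has property (1), two moves suffice. On a stretch of vertices with property (2), the changed blocks reached from consecutive vertices are equal or adjacent in the hub graph. So the ends of the stretch are joined by at most $2s+1$ moves. If some vertices of the path lack (2), the first and the last of them have (3). Each end of the path is then within $2s+3$ moves of a close vertex. The bound for close vertices proves the Claim.

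For a current witness $u$, let $K(u)=\{v\mid \mathit{conn}_\emptyset(u,v)\}$. Consider these first-order conditions:

(i) $K(u)$ is closed under adjacency in $\Gamma$.

(ii) No nonempty selection $\alpha\subseteq D$ with at most $f(s)$ facts, on blocks of $K(u)$, has $\mathit{Live}(\alpha)=\emptyset$.

(iii) For every induced path $\theta_1,\dots,\theta_{2s}$ in $K(u)$ the following holds, where $Y$ is the set of blocks of its inner vertices. Let $K'$ consist of all $v$ such that $\mathit{conn}_Y(v_0,v)$ for some neighbor $v_0\in\Gamma_Y$ of $\theta_1$. Then $K'$ is closed under adjacency in $\Gamma_Y$ and contains no neighbor of $\theta_{2s}$.

Let $Q$ be the component of $u$, and suppose that it is unavoidable. By the Claim, $K(u)=Q$ and each $K'$ is a union of components of $\Gamma_Y$. If $K'$ contained a neighbor of $\theta_{2s}$, a shortest path from $\theta_1$ to $\theta_{2s}$ through $\Gamma_Y$ would complete an induced cycle with more than $2s$ vertices. So (i)–(iii) hold by Theorem 1.

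Conversely, suppose that (i)–(iii) hold. By (i), $K(u)=Q$. If $Q$ had an induced cycle with more than $2s$ vertices, take $2s$ consecutive ones as the path in (iii). The others form a path in $\Gamma_Y$ from a neighbor of $\theta_1$ to a neighbor of $\theta_{2s}$, contrary to (iii). So $Q$ is thin, and by (ii) and Theorem 1 it is unavoidable.

The required formula states (i)–(iii) and $v\in K(u)$. □

**Proof of Proposition 2:** All relations below take the free variables of $\mathcal T$ as additional arguments. Witnesses are represented by their valuations, and numbers by tuples. We may assume $n\ge2$, since otherwise every instance is consistent.

Choose a constant $a\ge1$ such that there are at most $n^a$ witnesses, and let $\ell=a\lceil\log_2n\rceil$. For $0\le j\le\ell$, store the instance $E_j$ of $j$ steps ago. Before the start, the instance is taken to be the initial one. Store also the relation $d_j(u,v,r)$, which says that $r\le2^j$ and that $u,v$ are witnesses of $E_j$ at distance at most $r$. The index $j$ is an argument, so finitely many auxiliary relations suffice.

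After an update, $E_0$ and $d_0$ are defined directly from the new instance. For $j<\ell$, the new $E_{j+1}$ is the old $E_j$, and
$$d^{\,\mathrm{new}}_{j+1}(u,v,r)\iff\exists w,r_1,r_2\ \big(r=r_1+r_2\wedge d^{\,\mathrm{old}}_j(u,w,r_1)\wedge d^{\,\mathrm{old}}_j(w,v,r_2)\big).$$
In a consistent instance no two distinct witnesses meet. So the initial relations are first-order definable, and they are empty if the instance is.

At all times $d_\ell$ gives all distances for $E_\ell$, and $E_\ell$ differs from $E_0$ in polylogarithmically many blocks. Apply Proposition 1 with $s=\max(2,|\mathcal T|)$. □

**Proof of Lemma 7:** The condition is clearly sufficient. It is also clearly necessary if $X=\emptyset$. So assume that $X\ne\emptyset$ and that $q$ is consistently true in $D$. Fix a repair $r$ of the relations of $\mathcal S$.

Extend $q$ to $\hat q$ by adding a copy of each atom of $\mathcal S$ under a new relation name, and a new atom $N(\underline X)$. Let $\hat D$ contain $r$ in the relations of $\mathcal S$ and in their copies, all tuples over the active domain in $N$, and the other relations of $D$. Then $\hat q$ is consistently true in $\hat D$.

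In $\hat q$, the atoms of $\mathcal S$ and their copies satisfy $\mathit{vars}(F)\subseteq F^+$, so they attack nothing. For $H\in q\setminus\mathcal S$, the set $H^+$ is unchanged. The added atoms only connect variables of $X$, and $H$ attacks none of these in $q$. So it attacks none in $\hat q$.

Thus $N$ is unattacked. By (K3), there is a valuation $\theta$ of $X$ under which $\hat q$ is consistently true in $\hat D$. Then $\theta(\mathcal S)\subseteq r$, and $\theta$ is a consistent answer to $q'$ in $D$. □

**Proof of Lemma 8:** Let $H\in q\setminus\mathcal S$, and let $W$ be the set of variables that $H$ does not attack in $q$. It contains $\mathit{key}(H)\cup X$. It is also closed under the dependencies of $q\setminus\{H\}$. Indeed, suppose that an atom $J\ne H$ has $\mathit{key}(J)\subseteq W$ and an attacked variable $z$. The variables of $\mathit{key}(J)$ occur together with $z$ and are not attacked, so they are in $H^+$. Then $z\in H^+$, which is impossible.

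It follows that $H^+$, computed in $q'$, is contained in $W$. A non-key variable of $H$ that is not overdetermined in $q$ is attacked by $H$, so it lies outside $W$. Hence $q'$ has no new overdetermined variables. Its composite keys are subsets of composite keys of $q$, so it is plain.

If $|\mathcal S|=1$, take $\mathcal T=\mathcal S$. Otherwise let $C$ be the common closure of the keys in $\mathcal S$. Call an atom $H$ *full* if $C\subseteq\mathit{cl}_q(\mathit{key}(H))$, and let $\Phi\supseteq\mathcal S$ be the set of full atoms.

*Claim.* If $C\subseteq\mathit{cl}_q(V)$, then $X\subseteq\mathit{cl}_\Phi(V)$.

Compute $\mathit{cl}_q(V)$ by applying one atom at a time. For each added variable $y$, let $p(y)$ be the atom that adds it. Consider the sequences
$$H_0,y_0,H_1,y_1,\dots,y_i,H_{i+1}$$
with $H_0\in\mathcal S$, $y_j\in\mathit{key}(H_j)\setminus V$ and $H_{j+1}=p(y_j)$. The atoms in these sequences, together with $\mathcal S$, suffice to derive $X$ from $V$. So it is enough to show that $H_{i+1}$ is always full.

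Suppose it is not. Then $N=\mathit{cl}_q(\mathit{key}(H_{i+1}))$ includes the key of no atom of $\mathcal S$. We have $y_i\in N$; let $j$ be least with $y_j\in N$. The variables $y_i,\dots,y_0$ were added in this order, starting with the application of $H_{i+1}$. So none of them is in $\mathit{key}(H_{i+1})$. Hence some atom $J$ has $\mathit{key}(J)\subseteq N$ and $y_j\in\mathit{vars}(J)\setminus\mathit{key}(J)$.

The atom $H_j$ has a variable outside its key. For $j>0$ this is $y_{j-1}$, and for $j=0$ it exists because $H_0$ attacks another atom. Moreover, $\mathit{key}(H_j)\ne\{y_j\}$. Otherwise $\mathit{vars}(H_j)\subseteq N$, which contradicts the minimality of $j$ if $j>0$, and $H_0\in\mathcal S$ if $j=0$. So $y_j$ belongs to a composite key. Since $q$ is plain, $y_j\notin J^+$.

Also $y_{j-1},\dots,y_0\notin J^+$, because $J^+\subseteq N$. Consecutive variables $y_l,y_{l-1}$ occur together in $H_l$. Thus $J$ attacks $y_0\in X$, and so $J\in\mathcal S$. This contradicts $\mathit{key}(J)\subseteq N$ and proves the Claim.

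Let $\mathcal T=\{H\in\Phi\mid\mathit{key}(H)\subseteq\mathit{cl}_\Phi(X)\}$. It includes $\mathcal S$. For $H\in\mathcal T$, the Claim gives $\mathit{cl}_\Phi(\mathit{key}(H))=\mathit{cl}_\Phi(X)=\mathit{vars}(\mathcal T)$. Only atoms of $\mathcal T$ are applied in this closure, so $\mathcal T$ is cohesive. □

**Proof of Theorem 2:** We prove that a program with arithmetic exists whenever each step changes polylogarithmically many *blocks*, in any way. This covers batches, and membership in DynFO follows by (D1). We use induction on the number of atoms, allowing free variables. The empty query is always true.

Take $\mathcal S$, $X$, $q'$ and $\mathcal T$ as in Section 4.2. By Lemma 8 and induction, we can maintain the consistent answers to $q'$.

Let $r_0$ be the repair of the relations outside $\mathcal S$ that takes the lexicographically least fact of each block. Let $E$ consist of the relations of $\mathcal S$ as in $D$, and those of $\mathcal T\setminus\mathcal S$ as in $r_0$. This instance is first-order definable, and it changes only in blocks where $D$ changes. Since $\mathcal T$ is cohesive, Proposition 2 maintains the unavoidable components of the witnesses $\theta(\mathcal T)\subseteq E$.

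Fix values for the free variables. Let $\mathcal P$ be the set of those witnesses $\theta(\mathcal T)$ for which $\theta|X$ is a consistent answer to $q'$. Every consistent answer to $q'$ is an answer in $r_0$. So it extends to a valuation that maps $\mathcal T\setminus\mathcal S$ into $r_0$. The repairs of $E$ correspond to the repairs of the relations of $\mathcal S$. By Lemma 7, $q$ is therefore consistently true iff $\mathcal P$ is unavoidable in $E$.

By Lemma 1(c), this holds iff all members of some unavoidable component are in $\mathcal P$. That is a first-order condition on the maintained relations. □

**Proof of Proposition 3:** We use the following observation, also needed below. Suppose that blocks are the nodes of a tree with at least one edge, that the facts of a block are its incident edges, and that a match is an edge chosen by both ends. There are more nodes than edges, so every repair has a match. If some node has an additional *useless* fact, one that is in no match, then all matches can be avoided. That node chooses the useless fact, and every other node chooses the edge towards it.

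Given bits $a_1,\dots,a_m$, take nodes $(i,b)$ for $0\le i\le m$ and $b\in\{0,1\}$. Join $(i-1,b)$ to $(i,b\oplus a_i)$. This bipartite graph consists of two paths. Encode it as in Example 2, and add useless facts at $(0,0)$ and $(m,1)$. Then $q_0$ is consistently true iff these two nodes lie on the same path, that is, iff the parity of the bits is odd.

The instance has $4m+2$ facts. For a suitable $m=\log^{\omega(1)}n$ with $m\le\sqrt n$, it can be inserted in one batch. The update formula would then give constant-depth circuits of size $n^{O(1)}$ for the parity of $m$ bits. These require size $2^{m^{\Omega(1)}}$ [12], a contradiction. □

**Proof of Theorem 3:** Store $D_0$, and use induction on the number of atoms. Take $\mathcal S$, $X$ and $q'$ as in Section 4.2. For fixed values of the free variables, consider the family of all $\theta(\mathcal S)$ such that $\theta$ is an answer to $q'$ in $D_0$. It is first-order definable and does not change with time.

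The family is extremal. Suppose that $\theta(\mathcal S)$ and $\theta'(\mathcal S)$ meet without clashing. Extend both valuations so that they map $q\setminus\mathcal S$ into $D_0$. They agree on $\mathit{key}(F)$ for some $F\in\mathcal S$. Since $D_0$ is consistent, the agreement spreads through all atoms of $q$ to $\mathit{cl}_q(\mathit{key}(F))\supseteq X$. So $\theta=\theta'$.

Proposition 2 now applies with $E=D$. As $D_0$ is a repair, every consistent answer to $q'$ is an answer in $D_0$. By Lemmas 7 and 1(c), $q$ is consistently true iff all members of some unavoidable component come from consistent answers to $q'$. These answers are maintained by induction. □

**Proof of Theorem 4:** Clearly (b) implies (a).

Assume (c). Encode an instance and a candidate answer by a word, with one bit for each possible fact. By (K1), the encodings of consistent answers form a language in L. An update changes one bit. Run one copy of the program for this language for each candidate answer, writing the candidate into the word during precomputation. This gives (b).

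Assume (a), and take a language in L. For each input length $m$, the configurations of a clocked machine give an acyclic branching program, computable in polynomial time. It has a start node $v_0$ and two sinks, *acc* and *rej*. Each inner node tests one bit and has two outgoing arcs, labeled 0 and 1. By adding a node if necessary, we may assume that *rej* has an incoming arc.

For each arc $e$ from $v$ to $v'$ with label $b$, where $v$ tests bit $i$, take the facts
$$R(v,(i,b,1),e),\quad R(v',(i,b,2),e),$$
$$T(0,e,v),\quad T(0,e,v'),\quad T(1,e,v),\quad T(2,e,v').$$
Add the useless facts $R(v_0,\bot,\bot)$ and $R(\mathit{acc},\bot,\bot)$. These relations do not depend on the input word $a_1\cdots a_m$. For all $i$, $b$ and $j\in\{1,2\}$, both $A$ and $B$ contain $((i,b,j),0)$ if $a_i=b$, and $((i,b,j),j)$ otherwise. They are consistent.

View each match of $q_L$ as an edge between a block of $R$ and a block of $T$. If $a_i=b$, the arc $e$ gives the path $v,\,(0,e),\,v'$. Otherwise it gives a leaf $(1,e)$ at $v$ and a leaf $(2,e)$ at $v'$. Each inner node has exactly one outgoing arc of the first kind. So the graph consists of two trees, one for each sink. Apart from the two useless facts, the facts in each block of the graph correspond to its incident edges.

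By the observation in the proof of Proposition 3, $q_L$ is consistently true iff the tree of *rej* has no useless fact. This happens iff $v_0$ is in the tree of *acc*, that is, iff the word is accepted.

During precomputation, build the instance for the all-zero word, and run the program for $\mathit{CQA}(q_L)$ on the insertions of its facts. Code its polynomially many domain elements by tuples, and store the names $(i,b,j)$ in a table. Changing one bit requires eight deletions and eight insertions in $A$ and $B$. The composition of these sixteen updates is first-order, which gives (c). □

**Proof of Theorem 5:** For a relation $R$ whose atom was replaced, a *group* is the set of its facts with given values $(\bar a,\bar b)$ in the positions of $\bar x,\bar y$. An S-repair keeps one whole group for each $\bar a$. A C-repair keeps one of the largest groups for each $\bar a$.

Let $D^*$ extend $D$ by relations $R^\downarrow$ that list the pairs $(\bar a,\bar b)$ of the groups eligible under the chosen semantics. Then the consistent answers to $q$ in $D$ are those to $q^*$ in $D^*$ under primary keys.

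The sizes of the groups can be maintained under polylogarithmic batches by (D2), and $D^*$ is first-order definable from them. An update to $R$ changes at most one block of $R^\downarrow$ and one block of $R$ in $D^*$. The proof of Theorem 2 allows arbitrary changes within blocks, so it gives the upper bounds, again using (D1).

Suppose now that $q^*$ has a strong cycle. Membership in coNP follows from the reduction to $D^*$. For hardness, fix the candidate answer and take an instance $E$ for $q^*$. By (K4), assume that every fact of $E$ belongs to a match. Then each $R^\downarrow$ lists exactly the groups of $R$.

Obtain $D$ by dropping the relations $R^\downarrow$ and padding all groups to the same size. A padding fact has fresh constants in the positions of $\bar w$, each used only once. Under either semantics, $D^*$ is $E$ together with the padding.

A match can use a padding fact only if $\bar w$ consists of distinct variables that occur nowhere else in $q^*$. In that case an original fact of the same group can take its place. So $q^*$ has the same consistent answer in $E$ and in $D^*$, and coNP-hardness follows from (K1). □
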